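\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cand}[1]{\mathsf{#1}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[The Size of Exact Probabilities in Social Choice]{The Size of Exact Probabilities\\ in Social Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{91B12, 52B20}
\keywords{Impartial Anonymous Culture, Condorcet's paradox, Plurality Runoff, symmetric polyhedra, Ehrhart series}

\begin{document}

\begin{abstract}
Under the Impartial Anonymous Culture assumption, probabilities in elections with $m$ candidates come from linear systems in $m!$ variables. Sch\"urmann's symmetry reduction leaves $2^{m-1}$ variables for Condorcet's paradox and $2(m-1)$ for Plurality vs Plurality Runoff. We show that the answers do not shrink accordingly. As $m\to\infty$, the denominator of the exact limiting probability has at least $(m!)^{1-o(1)}$ digits in both examples, and for the runoff this exponent is sharp. For sufficiently large $m$ we also determine all poles of the generating function that counts voting situations with a Condorcet winner. The shortest linear recurrence with constant coefficients for this count has order $(m!)^{2+o(1)}$, and its quasi-polynomial has minimal period $\exp((m!)^{1/2+o(1)})$. Both estimates persist if only odd numbers of voters are considered.
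\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Exact probabilities of voting events have been sought for a long time, and each additional candidate has required new methods. Under the Impartial Anonymous Culture (IAC) assumption such a probability is a quotient of Ehrhart quasi-polynomials in the number of voters. Its limit for large electorates is the volume of a rational polytope (see \cite{LLS,WP}, and \cite{BR} for background). Sch\"urmann \cite{Sch} observed that variables with equal coefficients can be merged at the price of a polynomial weight, and he obtained limiting probabilities for four candidates in this way. He expected formulas for arbitrary electorates to be very large, and he proposed to use the remaining symmetries to reach more candidates.

Since then, Ehrhart series for four candidates have been computed \cite{BS,BIS}, as well as volumes for five \cite{BI}. Recently Dumitru and Ichim \cite{DI} settled Condorcet's paradox for six candidates. The denominators for this paradox are $16$ and $2048$ for three and four candidates, and a number with $70$ digits for five. The computation for six rests on the upper bound $12^{719}$. We are not aware of published lower bounds for a growing number of candidates. Lawrence \cite{Law} obtained volumes with exponentially many digits, but for polytopes designed to have them. For a given polytope the difficulty is cancellation. For instance, the polytope on which a fixed one of $m$ candidates wins plurality has vertices with all denominators up to $m$, yet its probability is $1/m$. Likewise, the period of a quasi-polynomial can be far smaller than the vertices suggest \cite{MW,BSW}.

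Here we bound the size of the answers from below in two of Sch\"urmann's examples, for all sufficiently large $m$. The limiting probabilities of \emph{Condorcet's paradox} and of \emph{Plurality vs Plurality Runoff} have at least $(m!)^{1-o(1)}$ digits (Theorem~\ref{thm:digits}). So whatever symmetries it exploits, no algorithm can print these fractions in time polynomial in the size of the reduced system. For the count of Condorcet winners we show that every pole of the generating function permitted by the vertices is present, with order $(m!)^{1-o(1)}$ (Theorem~\ref{thm:poles}). This gives the degree of its denominator and the period of the quasi-polynomial (Corollary~\ref{cor:size}). The same estimates hold for odd electorates alone, so they do not depend on a convention about ties.

The proofs use the symmetry that makes the reduction possible. Since each column is repeated many times, the counts satisfy congruences modulo many large primes. These relate the election to one with the same columns and far fewer repetitions.

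Section~\ref{sec:systems} describes the linear systems and states the results. Section~\ref{sec:limit} proves the congruences and treats limiting probabilities. Sections~\ref{sec:ties} and~\ref{sec:break} study complete ties and the way small electorates break them. Section~\ref{sec:formulas} combines these to find the poles.

\section{Linear systems with repeated columns}\label{sec:systems}

\subsection*{Notation}

A \emph{reduced system} is a set $V\subset\{-1,0,1\}^r$ of columns with positive integral weights $a_v$. We assume that $\sum a_vv=0$ and that no coordinate vanishes on all of $V$. Put $D=\sum a_v$. The \emph{$\kappa$-fold system} is the matrix $A_\kappa$ in which $v$ occurs $\kappa a_v$ times. A \emph{voting situation} with $n$ voters is a vector $x\in\Z_{\ge0}^{\kappa D}$ with coordinate sum $n$, and its \emph{margins} are $u=A_\kappa x$. The number $g_\kappa(n,u)$ of such situations is given by
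\[
\sum_{n,u}g_\kappa(n,u)\,t^nw^u=G(t,w)^\kappa,\qquad G(t,w)=\prod_{v\in V}(1-tw^v)^{-a_v}.
\]
The event of interest is that all margins are positive. We write
\[
N_\kappa(n)=\sum_{u>0}g_\kappa(n,u),\qquad F_\kappa(t)=\sum_{n\ge0}N_\kappa(n)t^n .
\]

The \emph{denominator} of a rational point is the least positive integer that multiplies it to an integral point. A vertex of the polytope $\{x\ge0:\sum x_i=1,\ A_\kappa x\ge0\}$ uses at most one copy of each column, so the vertex denominators do not depend on $\kappa$. Let $L$ be their least common multiple.

The situations in which prescribed margins vanish and the others are positive are counted by an alternating sum over faces. By Ehrhart theory their generating function has the form
\begin{equation}\label{eq:ehrhart}
f(t)/(1-t^L)^{\kappa D},\qquad f\in\Z[t],\quad \deg f<\kappa DL .
\end{equation}
If some margin is required to vanish, the exponent can be lowered by one. Every pole is a root of unity whose order divides a vertex denominator.

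The \emph{limiting probability} of the event is
\begin{equation}\label{eq:p}
p(\kappa)=\bigl[(1-t)^{\kappa D}F_\kappa(t)\bigr]_{t=1}=\Prob\Bigl(\sum_v\Gamma_v\,v>0\Bigr),
\end{equation}
where the $\Gamma_v$ are independent Gamma variables of shape $\kappa a_v$. Its denominator divides $L^{\kappa D}$.

\subsection*{Condorcet's paradox}

Fix a candidate $\cand a$ with $r=m-1$ opponents. A preference order gives the column $v\in V=\{\pm1\}^r$, where $v_j=1$ if $\cand a$ is ranked above opponent $j$. A column with $k$ positive entries arises from $k!\,(r-k)!$ orders. Put
\begin{equation}\label{eq:weights}
D=\lcm(1,\dots,m),\qquad a_v=D\int_0^1s^k(1-s)^{r-k}\,ds,\qquad K=m!/D .
\end{equation}
The $a_v$ are integers with sum $D$, and the election is the $K$-fold system. Thus $\cand a$ is the Condorcet winner in $N(n)=N_K(n)$ situations, and the paradox has limiting probability $1-mp(K)$. For three candidates the weights are $2,1,1,2$, and $K=1$. For large $m$ we have $D=e^{(1+o(1))m}$ and $K=m^{(1-o(1))m}$.

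Let $E_\rho$ be the set of vertex denominators of the \emph{tie polytope}
\[
\Bigl\{(x_v)_{v\in\{\pm1\}^\rho}\ge0:\ \sum x_v=1,\ \sum x_vv=0\Bigr\}.
\]
They are even, because a tie needs an even number of voters.

Suppose that at most $\rho$ margins are required to be non-negative. Then every vertex has its denominator in $E_\rho\cup\{1\}$. Indeed, a vertex with no tight margin is integral. Otherwise, restrict the columns in its support to the tight rows and repeat one row until there are $\rho$. This gives a vertex of the tie polytope with the same non-zero coordinates. Since the tie polytope for $\rho=r$ is a face of the reduced Condorcet polytope, $L=\lcm E_r$. By Cramer's rule and Hadamard's inequality,
\begin{equation}\label{eq:hadamard}
\max E_r\le m^{m/2},\qquad\text{so}\qquad \log L=O(m^{m/2}).
\end{equation}

\subsection*{Plurality vs Plurality Runoff}

In the reduced system of \cite{Sch}, candidate $\cand b$ wins the first round and loses the runoff to $\cand a$ if
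\[
n_{\cand b}>n_{\cand a},\qquad n_{\cand a}>x_i+y_i\quad(1\le i\le m-2),\qquad n_{\cand a}+\sum x_i>n_{\cand b}+\sum y_i .
\]
Here $n_{\cand a},n_{\cand b}$ count first preferences, while $x_i,y_i$ split the supporters of the $i$-th remaining candidate by their runoff vote. We give weight $2$ to $n_{\cand a},n_{\cand b}$ and weight $1$ to the other variables. Then $D=2m$, and the election is the $K$-fold system for $K=(m-1)!/2$. The plurality winner loses the runoff with limiting probability $m(m-1)p(K)$.

To find the vertices, normalize $n_{\cand a}=1$. Then $(x,y)$ lies in a product of triangles and $1\le n_{\cand b}\le1+\sum(x_i-y_i)$. A vertex lies over a vertex of this product, or over the midpoint of an edge at which $\sum(x_i-y_i)=0$. In the first case it is integral with coordinate sum at most $2m-2$. In the second it is half-integral with sum at most $m$. Hence $L$ divides $\lcm(1,\dots,2m)$.

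\subsection*{Results}

\begin{theorem}\label{thm:digits}
Consider the limiting IAC probabilities, for $m$ candidates, that there is no Condorcet winner and that the plurality winner loses the runoff. Let $q_{\rm C}$ and $q_{\rm R}$ be their denominators in lowest terms. As $m\to\infty$,
\begin{align*}
m!\,e^{-(2+o(1))m}&\le\log q_{\rm C}\le(m!)^{3/2+o(1)},\\
(\tfrac14-o(1))\,(m-2)!&\le\log q_{\rm R}\le(2+o(1))\,(m+1)! .
\end{align*}
\end{theorem}

For the Condorcet count $N(n)$ we treat two cases side by side:
\begin{align*}
&\text{\emph{all electorates}:}&F(t)&=\textstyle\sum_{n\ge0}N(n)t^n,& J&=\{0,1,\dots,r\};\\
&\text{\emph{odd electorates}:}&F(t)&=\textstyle\sum_{n\text{ odd}}N(n)t^n,& J&=\{0,2,\dots,2\lfloor r/2\rfloor\}.
\end{align*}
In either case put $\rho=\max J$.

\begin{theorem}\label{thm:poles}
Let $m$ be sufficiently large. In both cases the poles of $F$ are exactly the numbers $\zeta$ with $\zeta^q=1$ for some $q\in E_\rho$. Each pole has order greater than $m!/(2\lcm(1,\dots,m))$ and at most $m!$.
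\end{theorem}

\begin{corollary}\label{cor:size}
In both cases the following hold as $m\to\infty$.
\begin{enumerate}
\item For fixed $\varepsilon>0$ and large $m$, every root of unity of order at most $(m!)^{1/2-\varepsilon}$ is a pole of $F$.
\item The denominator of $F$ in lowest terms has degree $(m!)^{2+o(1)}$. This is the least order of a homogeneous linear recurrence with constant coefficients for the coefficients of $F$.
\item For large $m$ the minimal period of the quasi-polynomial is $\lcm E_\rho$, and this number is $\exp((m!)^{1/2+o(1)})$.
\end{enumerate}
\end{corollary}

\section{Congruences and limiting probabilities}\label{sec:limit}

\subsection*{Reducing the number of repetitions}

Call a prime $\ell$ \emph{$\kappa$-admissible} if
\[
K\le\ell\kappa\le K+K/(\kappa D).
\]
By Huxley's theorem \cite{Hux}, $\sum_{x\le\ell\le x+y}\log\ell\sim y$ as $x\to\infty$, uniformly for $x^{2/3}\le y\le x$. In both examples $D=K^{o(1)}$. Hence
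\begin{equation}\label{eq:primes}
\sum_{\ell\ \kappa\text{-admissible}}\log\ell\ \sim\ \frac K{\kappa^2D}\qquad\text{for }1\le\kappa\le2K^{1/5}.
\end{equation}

The next lemma adapts the usual proof of Lucas-type congruences (see for example \cite{RY}).

\begin{lemma}\label{lem:lucas}
If $\ell$ is $\kappa$-admissible, $n\ge0$ and $0\le i<\ell$, then
\begin{equation}\label{eq:lucas}
g_K(\ell n+i,u)\equiv\sum_{\ell u'+u''=u}g_\kappa(n,u')\,g_K(i,u'')\pmod\ell .
\end{equation}
If moreover $\ell\nmid L$, then $p(K)\equiv p(\kappa)\pmod\ell$.
\end{lemma}

In every non-zero term of \eqref{eq:lucas} we have $|u''_j|\le i<\ell$. So $u_j$ has the sign of $u'_j$, unless $u_j'=0$. In other words, $n$ voters of the $\kappa$-fold system decide, and $i$ voters of the $K$-fold system break their ties.

\begin{proof}
Put $b=\ell\kappa-K$, so that $0\le bD<\ell$. Modulo $\ell$,
\[
G(t,w)^K\equiv G(t^\ell,w^\ell)^\kappa\,G(t,w)^{-b}.
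\]
The last factor is a polynomial in $t$ of degree $bD<\ell$. It is therefore congruent to the part of $G^K$ of degree less than $\ell$, which gives \eqref{eq:lucas}.

Sorting by the set $T$ of vanishing coordinates of $u'$ yields
\[
F_K(t)\equiv(1-t)^{bD}F_\kappa(t^\ell)+\sum_{T\ne\emptyset}\frac{f_T(t)}{(1-t^{\ell L})^{\kappa D-1}}
\]
with polynomials $f_T$. If $\ell\nmid L$, the terms of the sum have a pole of order at most $\ell\kappa D-\ell<KD$ at $t=1$. Multiply by $(1-t)^{KD}$, use $(1-t)^{(K+b)D}\equiv(1-t^\ell)^{\kappa D}$, and put $t=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:digits}]
Let $q$ and $q'$ be the denominators of $p(K)$ and $p(1)$. It suffices to estimate $q$, which differs from $q_{\rm C}$ or $q_{\rm R}$ by a factor of at most $m^2$. The upper bounds follow from $q\mid L^{m!}$.

We show below that $p(K)\ne p(1)$ for large $m$. Then $qq'(p(K)-p(1))$ is a non-zero integer of absolute value at most $qq'$. The $1$-admissible primes exceed all vertex denominators, so by Lemma~\ref{lem:lucas} each of them divides this integer. By \eqref{eq:primes},
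\[
\log q\ge(1-o(1))K/D-D\log L=(1-o(1))K/D .
\]
Inserting the values of $K$ and $D$ gives the lower bounds.
\end{proof}

\subsection*{Condorcet's paradox}

To see that $p(K)\ne p(1)$, we expand $p(\kappa)$ in terms of $M=\kappa D$. Comparing characteristic functions shows that $\Gamma_v-\Gamma_{-v}$ is distributed like a centered normal variable with random variance $2\Gamma_v$. So by \eqref{eq:p},
\[
p(\kappa)=\E\,\Omega(\Sigma'),\qquad\Sigma'=\frac2M\sum_{v\in V/\pm}\Gamma_v\,vv^t ,
\]
where $\Omega$ gives the probability of the positive orthant for a centered normal vector with the given covariance. The mean $\Sigma$ of $\Sigma'$ has diagonal entries $1$ and other entries $1/3$. The entries of $\Sigma'-\Sigma$ have fourth moments $O(M^{-2})$.

The eigenvalues of $\Sigma$ are at least $2/3$. Differentiating the normal density shows that the first three derivatives of $\Omega$ are bounded by $m^{O(1)}$ within operator norm distance $1/3$ of $\Sigma$. As $0\le\Omega\le1$, the second order Taylor polynomial has error at most $m^{O(1)}\|\Sigma'-\Sigma\|^3$ for every $\Sigma'$. By the heat equation, the derivative in direction $vv^t$ acts like $\frac12\partial_v^2$ on the mean. Therefore
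\begin{equation}\label{eq:edge}
p(\kappa)=\Omega(\Sigma)+\frac{\Psi^{(4)}(0)}{4M}+O\bigl(m^{O(1)}M^{-3/2}\bigr).
\end{equation}
Here $\Psi(t)=\Prob(\mathcal N+tv>0)$, where $\mathcal N$ is centered normal with covariance $\Sigma$, and $v$ is drawn independently with probability $a_v/D$.

Let $\Phi$ be the standard normal distribution function and $\tau=t\sqrt{3/2}$. Conditioning on the common component of the coordinates of $\mathcal N$ and using \eqref{eq:weights}, we get
\[
\Psi(t)=\frac1{\sqrt\pi}\int_\R e^{-y^2}\int_0^1\bigl(s\Phi(y+\tau)+(1-s)\Phi(y-\tau)\bigr)^r\,ds\,dy .
\]
Write the inner bracket as $\Phi(x)$ and put $y=x+\eta$. This gives
\[
\Psi(t)=\frac1{\sqrt\pi}\int_\R e^{-x^2}\Phi(x)^r\int_{-\tau}^{\tau}\frac{e^{-x\eta-\eta^2/2}}{H(x+\eta)}\,d\eta\,dx,\qquad
H(x)=\int_{-\tau}^\tau e^{-x\eta-\eta^2/2}\,d\eta .
\]
The inner integral is the mean of
\[
H(x)/H(x+\eta)=1-\tau^2(2x\eta+\eta^2)/6+O(\tau^5)
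\]
for a law with $\E\eta=-x\tau^2/3+O(\tau^4)$ and $\E\eta^2=\tau^2/3+O(\tau^4)$. So it equals $1+\tau^4(2x^2-1)/18+O(\tau^5)$, with constants growing at most exponentially in $|x|$. With $\xi$ centered normal of variance $1/2$, it follows that
\[
\tfrac13\Psi^{(4)}(0)=\E\bigl[(2\xi^2-1)\Phi(\xi)^r\bigr]\ge\Prob(\xi\ge2)\,\Phi(2)^r-\Phi(1)^r\ge0.9^m
\]
for large $m$. Since $M\ge D\ge2^{m-1}$, the error in \eqref{eq:edge} is negligible against the second term. Thus $p(1)-\Omega(\Sigma)$ is positive and asymptotic to $K\,(p(K)-\Omega(\Sigma))$. In particular $p(1)\ne p(K)$.

\subsection*{Plurality vs Plurality Runoff}

In \eqref{eq:p} the first round scores are independent Gamma variables $\Gamma_1,\dots,\Gamma_m$ of shape $2\kappa$. An eliminated candidate contributes $\Gamma_i\beta_i$ to the runoff margin. The $\beta_i$ are independent of each other and of the scores. They have density proportional to $(1-\beta^2)^{\kappa-1}$ on $[-1,1]$, and variance $1/(2\kappa+1)$. Let $T$ be the sum of these $m-2$ contributions, and let $\gamma$ be the gap between the two highest scores. Then
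\[
1-2m(m-1)p(\kappa)=\Prob(|T|\le\gamma).
\]
Given the scores, $T$ is symmetric and log-concave, with variance $\sigma^2$ say. So the right hand side lies between two absolute positive multiples of $\E\min(1,\gamma/\sigma)$.

Let $\kappa=1$. The scores have hazard rate at most $1$, so $\Prob(\gamma\ge1)\ge1/e$. Also $\E\sigma^2\le2m$, so $\Prob(\sigma^2\le20m)\ge0.9$. Hence $\Prob(|T|\le\gamma)\ge c/\sqrt m$ with an absolute $c>0$.

Let $\kappa=K$. Except with probability at most $2m/K$, all scores exceed $K$, and then $\sigma^2\ge(m-2)K/3$. By the $L^1$ Berry--Esseen bound, each score can be coupled at expected distance $O(1)$ with a normal variable of mean and variance $2K$. The expected gap between the two largest of $m$ independent standard normal variables tends to $0$. Thus $\E\gamma=o(\sqrt K)$ and $\Prob(|T|\le\gamma)=o(1/\sqrt m)$.

So $p(1)\ne p(K)$ for large $m$, which completes the proof of Theorem~\ref{thm:digits}.

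\section{Counting complete ties}\label{sec:ties}

From now on we consider only the Condorcet system.

\subsection*{Ties have all possible poles}

Let $Z_\rho(n)$ count the situations of the $2$-fold system with $u_1=\dots=u_\rho=0$. Every column occurs an even number of times, and this prevents cancellation.

\begin{lemma}\label{lem:ties}
If $\zeta^q=1$ for some $q\in E_\rho$, then $\zeta$ is a pole of $\sum_nZ_\rho(n)t^n$ of order at least $2$.
\end{lemma}

\begin{proof}
Replace each column $v$ by $(1,\frac{1+v_1}2,\dots,\frac{1+v_\rho}2)$. This gives a list $X$ in $\Z^{\rho+1}$. With $\lambda=(2,1,\dots,1)$, the number $Z_\rho(2h)$ counts the ways to write $h\lambda$ as a non-negative integral combination of $X$. For a unitary character $\chi$ of $\Z^{\rho+1}$ let $X_\chi$ be the sublist on which $\chi=1$, and put
\[
Q_\chi=\Bigl\{x\in\R_{\ge0}^{X_\chi}:\sum x_aa=\lambda\Bigr\}.
\]

Fix a chamber of $X$ whose closure contains $\lambda$. The formula of Brion and Vergne \cite[Section~3]{BV}, valid on this closure, reads
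\begin{equation}\label{eq:BV}
Z_\rho(2h)=\sum_\chi\chi(\lambda)^{-h}\Bigl(\prod_{a\in X_\chi}\frac{\partial_a}{1-e^{-\partial_a}}\prod_{a\notin X_\chi}\frac1{1-\chi(a)e^{-\partial_a}}\;P_\chi\Bigr)(h\lambda).
\end{equation}
The sum is over the finitely many $\chi$ for which $X_\chi$ spans $\R^{\rho+1}$. The polynomial $P_\chi$ is homogeneous of degree $d_\chi=|X_\chi|-\rho-1$. On the chamber it is the density of the image of Lebesgue measure on $\R_{\ge0}^{X_\chi}$.

Consider only characters with $\chi(\lambda)=\zeta^2$, and let $\delta$ be the largest dimension of $Q_\chi$ among them. Modulo the lattice generated by the support of a vertex with denominator $q$, the vector $\lambda$ has order $q/2$. So one of these characters is trivial on that support. As the columns are repeated, $\delta\ge1$.

Suppose $\dim Q_\chi=\delta$, and let $Y$ consist of the columns used by points of $Q_\chi$. We claim that $Y$ spans $\R^{\rho+1}$. Otherwise the unit vector $e_k$ belonging to some opponent $k$ is not in its span. Without changing $\chi$ on this span, we can then arrange that $\chi(e_k)=1$. The tie with opponent $k$ forces $Y$ to contain columns $a,a'$ whose $k$-th entries are $0$ and $1$. Since $a+a'=(a+e_k)+(a'-e_k)$, the old polytope is a proper face of the new one. This contradicts the choice of $\delta$.

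So for these $\chi$ we have $d_\chi=\delta$ and $P_\chi(\lambda)>0$. They contribute
\begin{equation}\label{eq:lead}
P_\chi(\lambda)\prod_{a\notin X_\chi}(1-\chi(a))^{-1}
\end{equation}
to the coefficient of $\zeta^{-2h}h^\delta$ in \eqref{eq:BV}.

The other characters contribute nothing to it. If $Q_\chi$ is empty, then $P_\chi=0$. Otherwise the fiber over a point at distance $\varepsilon$ from $\lambda$ lies within $O(\varepsilon)$ of $Q_\chi$. So $P_\chi$ vanishes at $\lambda$ to order at least $d_\chi-\dim Q_\chi$, and the term has degree at most $\dim Q_\chi<\delta$ in $h$.

Finally, pair equal columns and use $(1-w)^2=-w|1-w|^2$ for $|w|=1$. Taking one column from each pair of $X$ gives the sum $(|X|/4)\lambda$, because $a_v=a_{-v}$. Hence \eqref{eq:lead} is a positive multiple of $(-1)^{(|X|-\delta-\rho-1)/2}\zeta^{-|X|/2}$, which does not depend on $\chi$. The coefficient is therefore non-zero, and $\zeta$ is a pole of order $\delta+1$.
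\end{proof}

\subsection*{Vertices with prescribed denominators}

We use Theorem~5.2 of \cite{PD}, which refines a construction of Alon and V\~u \cite{AV}. Let $q$ be a positive integer, and let $R\ge4$ solve $R^{R/2}2^{-R}=q$. The theorem provides a $0/1$ matrix $C$ of order at most $R+O(R^{0.525})$ such that $|\det C|=q$, and $C^{-1}\one$ is non-negative with an entry $1/q$. The sign changes below are of the kind used in both papers.

\begin{lemma}\label{lem:vertices}
For fixed $0<\varepsilon<1/2$ and large $\rho$, every positive integer $q\le\rho^{(1/2-\varepsilon)\rho}$ divides an element of $E_\rho$.
\end{lemma}

\begin{proof}
The matrix $C$ has order $k\le(1-\varepsilon)\rho$. The vector $x=qC^{-1}\one$ is integral, has an entry $1$, and has sum at most $kq$. The kernel of the $0/1$ matrix $(C\ \one)$ is spanned by $(x,-q)$. With one more $0/1$ equation we can append the negative of any sum of coordinates, and the kernel stays one-dimensional.

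In this way append $q,-q,2q,-2q,\dots,2^jq,-2^jq$, where $j=\lceil\log_2k\rceil$, and then $-2^jq$ once more. The negative coordinates now outweigh the positive ones, and their sum is a multiple of $q$. Append a last, positive coordinate by the equation that all coordinates add up to zero. The absolute values of the resulting vector $\tilde x$ add up to a multiple $q'$ of $q$.

Keep the last row $\one$, replace every other row $b$ by $\one-2b$, and negate the columns where $\tilde x$ is negative. We obtain a $\pm1$ matrix with $k+O(\log k)\le\rho$ rows, whose kernel is spanned by $|\tilde x|$. Repeat a row until there are $\rho$. Then $|\tilde x|/q'$ is a vertex of the tie polytope, with denominator $q'$.
\end{proof}

\section{Breaking ties with small electorates}\label{sec:break}

We want to recover the number of ties from the number of Condorcet winners by means of \eqref{eq:lucas}. This requires that electorates of different sizes break ties in linearly independent ways. Let $\epsilon(x)=1$ for $x>0$ and $\epsilon(x)=-1$ otherwise, and put
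\[
S_k^\kappa(n)=\sum_ug_\kappa(n,u)\,\epsilon(u_1)\cdots\epsilon(u_k).
\]
Then $|S_k^\kappa(n)|\le(\kappa D)^n$. Reversing all preferences shows that $S_k^\kappa(n)=0$ if $n$ and $k$ are both odd. The goal of this section is the following.

\begin{proposition}\label{prop:rank}
For large $m$ there is a set $I$ of $|J|$ non-negative integers below $K^{0.92}$ such that $\det(S_k^K(i))_{i\in I,\,k\in J}\ne0$. In the case of odd electorates, all elements of $I$ can be taken odd.
\end{proposition}

\subsection*{Independent voters}

We start with the limit $\kappa\to\infty$. Put $\psi(w)=\sum(a_v/D)w^v$. Then $g_\kappa(n,u)$ is a polynomial in $\kappa$ of degree at most $n$. Its coefficient of $\kappa^n$ is $D^n\psi_n(u)/n!$, where $\psi_n(u)$ is the coefficient of $w^u$ in $\psi^n$.

By \eqref{eq:weights}, the law $\psi_n$ has a description that is standard for impartial cultures (see for example \cite{Sau}). Draw $s_1,\dots,s_n$ independently and uniformly from $[0,1]$. Let voter $i$ prefer $\cand a$ to each opponent independently with probability $s_i$. Put
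\[
y=\E(\sgn u_1\mid s),\qquad z=\Prob(u_1=0\mid s),\qquad (U_n\varphi)(x)=\E\,\varphi(y+zx)
\]
for real polynomials $\varphi$. The operators $U_n$ do not depend on $m$ and do not raise degrees, and $U_0$ is the identity. They preserve even polynomials, since $(y,z)$ and $(-y,z)$ have the same law. For $k\le r$,
\begin{equation}\label{eq:U}
U_nx^k=\sum_u\psi_n(u)\prod_{j\le k}\bigl(\sgn u_j+x\,\one_{u_j=0}\bigr).
\end{equation}

For a prime $\ell>m$ we have $\psi(w)^{\ell n+i}\equiv\psi(w^\ell)^n\psi(w)^i$. If $i<\ell$, this again describes $i$ voters breaking the ties of $n$ others. Given the $s$-values of both groups, the factors in \eqref{eq:U} are independent with mean $y+z(y'+z'x)$, where $y',z'$ belong to the $i$ voters. So on polynomials of degree at most $r$,
\begin{equation}\label{eq:Ulucas}
U_{\ell n+i}\equiv U_iU_n\pmod\ell\qquad(0\le i<\ell).
\end{equation}

The next two lemmas show that combinations of the $U_n$ can lower the degree of a polynomial without annihilating it.

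\begin{lemma}\label{lem:small}
For each $j\ge2$ there is an even $n_j$ such that no polynomial of degree $j$ is an eigenvector of both $U_2$ and $U_{n_j}$.
\end{lemma}

\begin{proof}
Let $n\ge2$ be even and let $x^j+\alpha x^{j-1}+\beta x^{j-2}+\cdots$ be an eigenvector of $U_n$. Comparing the coefficients of $x^j$ and $x^{j-2}$ gives
\[
-\beta\Big/\binom j2=\frac{\E[y^2z^{j-2}]}{\E[z^{j-2}-z^j]} .
\]
The right hand side is rational for $n=2$. It suffices to show that its limit for $n\to\infty$ is irrational.

Put $v=\sum s_i(1-s_i)$ and $\xi=\sum(s_i-\frac12)/\sqrt v$. Then $v/n\to1/6$, and $\xi$ tends to a centered normal variable of variance $1/2$. The central and local limit theorems give $y=2\Phi(\xi)-1+o(1)$ and $\sqrt{2\pi v}\,z=e^{-\xi^2/2}+o(1)$. We may take expectations, since $z=O(v^{-1/2})$ and $\Prob(v<n/12)$ is exponentially small. The weight $z^{j-2}$ changes the variance of $\xi$ to $1/j$. For this variance,
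\[
\E(2\Phi(\xi)-1)^2=\frac2\pi\arcsin\frac1{j+1}.
\]
This is irrational, because $0,\pm\frac12,\pm1$ are the only rational sines of rational multiples of $\pi$ \cite[Corollary~3.12]{Niv}.
\end{proof}

\begin{lemma}\label{lem:large}
There is a $j_0$ with the following property. If $\varphi$ has degree $j\ge j_0$, then the polynomials $U_n\varphi$ with even $n\le j$ span a space of dimension greater than $100$.
\end{lemma}

\begin{proof}
Let $I_0,I_1$ be the modified Bessel functions, and put
\[
z_*(w)=e^{-w}I_0(w),\qquad v_*(w)=we^{-2w}\bigl(I_0(w)+I_1(w)\bigr)^2 .
\]
Fix a sufficiently small $\alpha>0$, and let $w\approx2\alpha$ solve $w(1-I_1(w)/I_0(w))=2\alpha$. Take $n=2h$ with $h=\lfloor\alpha j\rfloor$. In Steps 1--3 we show that for fixed integers $b,f\ge0$,
\begin{equation}\label{eq:laplace}
\lim_{j\to\infty}\frac{j^b\,\E[y^{2b}z^{j-2f}]}{\E z^j}=(2b-1)!!\;v_*(w)^b\,z_*(w)^{-2f}.
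\end{equation}

\emph{Step 1: reduction to a corner of the cube.} A single way of producing a tie already gives $\E z^j\ge(j+1)^{-n}$. Put $S=\sum\min(s_i,1-s_i)$ and $\delta=\alpha^{2/3}$. The density of $S$ is at most $2^nS^{n-1}/(n-1)!$. Fourier inversion gives
\[
z\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-S(1-\cos\theta)/2}\,d\theta\le(1+S)^{-c}
\]
with an absolute $c>0$. So the region $S>\delta$ contributes to $\E z^{j-2f}$ at most
\[
(1+\delta)^{-cj/3}\int_0^\infty\frac{2^nS^{n-1}\,dS}{(n-1)!\,(1+S)^{cj/3}}\le(1+\delta)^{-cj/3}\Bigl(\frac2{cj/3-n}\Bigr)^n .
\]
If $S\le\delta$ and the number of $s_i>1/2$ is not $h$, then $z\le\delta$. This region contributes at most $\delta^{j/2}2^n/n!$. For small $\alpha$ both contributions are exponentially small compared with $(j+1)^{-n}$.

What remains is a union of corners that differ by permutations of the voters. In one of them,
\[
s=(A\omega_1,\dots,A\omega_h,\,1-B\omega'_1,\dots,1-B\omega'_h),\qquad A,B\ge0,\quad A+B\le\delta .
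\]
Here $\omega,\omega'$ are independent and uniform on the standard simplex, and $(A,B)$ carries the measure $(AB)^{h-1}dA\,dB$ up to a constant.

\emph{Step 2: Poisson approximation.} In this corner $u_1/2$ is a difference of two sums of Bernoulli variables, with means $A$ and $B$. Let $\hat y$ and $\hat z=e^{-A-B}I_0(2\sqrt{AB})$ be the analogues of $y$ and $z$ for two Poisson variables. Put $Q=\sum\omega_i^2+\sum\omega_i'^2$. For complex $|A|\le1$ and $|x|\le2$,
\[
\prod_i\bigl(1+A\omega_i(x-1)\bigr)-e^{A(x-1)}=O(|A|^2Q),
\]
and likewise for $B$. By Cauchy's estimates, $y-\hat y$ and $z-\hat z$ are $O(\delta^2Q)$ on the triangle $A+B\le\delta$. Their derivatives in $A,B$ of any fixed order are $O(Q)$. Since $\delta^2j=O(\alpha^{1/3}h)$, the ratio $(z/\hat z)^j$ lies between $e^{-hQ/4}$ and $e^{hQ/4}$.

We have $\E Q\le4/h$, so $\E e^{-hQ/4}\ge1/e$ by Jensen's inequality. From $\sum\omega_i^2\le\max\omega_i$ we get $\Prob(Q>x)\le2he^{-(h-1)x/2}$. Hence the part $Q>j^{-2/3}$ of the corner has relative weight at most $\exp(-c'j^{1/3})$, for some $c'>0$. We discard it.

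\emph{Step 3: Laplace's method.} Fix $\omega,\omega'$ with $Q\le j^{-2/3}$. Write $A=xe^\theta/2$ and $B=xe^{-\theta}/2$. Up to a constant, $j^{-1}\log((AB)^{h-1}z^j)$ tends to
\[
2\alpha\log x-x\cosh\theta+\log I_0(x).
\]
On the triangle this function has a unique maximum, at the interior point $(x,\theta)=(w,0)$. Its Hessian there is diagonal and negative definite, with $\theta\theta$-entry $-w$. Near this point the error and its derivatives are $O(j^{-2/3})$, so the maximum moves by $o(j^{-1/2})$.

Thus under the weight $(AB)^{h-1}z^j$ we have $x\to w$. Moreover $\sqrt j\,\theta$ tends, with all moments, to a centered normal variable of variance $1/w$. This holds uniformly in $\omega,\omega'$. The function $\hat y$ vanishes for $\theta=0$, and its $\theta$-derivative at the maximum is $we^{-w}(I_0(w)+I_1(w))$. As $y-\hat y=o(j^{-1/2})$, we obtain \eqref{eq:laplace}.

\emph{Step 4: linear independence.} The functions $v_*^bz_*^{-2f}$ are real analytic on $\R$. For $x\to\infty$ one has $I_0(x)\sim e^x/\sqrt{2\pi x}$ and $I_0(x)-I_1(x)\sim I_0(x)/(2x)$. So at $w=-x$ these functions behave like non-zero multiples of $e^{4(b-f)x}x^{f-2b}$. These rates are distinct, so the functions are linearly independent on every interval.

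Apply \eqref{eq:laplace} to finitely many suitable $\alpha$. For large $j$ it follows that the moments $\E[y^{2b}z^{j-2f}]$ with $0\le b\le f\le100$ are linearly independent as functions of the even number $n\le j$. For $\varphi=\sum\varphi_kx^k$, the coefficient of $x^{j-2f}$ in $U_n\varphi$ is
\[
\sum_{b=0}^f\varphi_{j-2f+2b}\binom{j-2f+2b}{2b}\,\E[y^{2b}z^{j-2f}].
\]
The term $b=f$ has a non-zero coefficient, and different $f$ involve different moments. So these $101$ functions of $n$ are linearly independent.
\end{proof}

\subsection*{Back to anonymous voters}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $\varphi\ne0$ lie in the span of the $x^k$ with $k\in J$. If its degree is at least $j_0$, Lemma~\ref{lem:large} gives a non-zero combination of the $U_n\varphi$ whose degree is lower by at least $100$. If its degree is between $2$ and $j_0$, Lemma~\ref{lem:small} gives one whose degree is lower by at least $1$. For large $m$ only even $n\le m$ are needed.

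After at most $T=\lfloor m/100\rfloor+j_0$ steps we reach a non-zero polynomial $\alpha x+\beta$. Applying $U_0$ or $U_1$ and evaluating at $-1$ gives $\beta-\alpha$ or $\beta$, and these are not both zero. For odd electorates $\alpha=0$, so $U_1$ suffices. Hence the vectors
\[
\bigl((U_{n_0}U_{n_1}\cdots U_{n_T}x^k)(-1)\bigr)_{k\in J},\qquad n_0\in\{0,1\},\quad n_1,\dots,n_T\le m\text{ even},
\]
span $\R^J$. For odd electorates those with $n_0=1$ already do.

Choose a basis among them. Its entries lie in $[-1,1]$ and have denominators dividing $D^{m(T+1)}$. So the numerator of its determinant is at most $\exp(O(m^4))$ in absolute value, and some prime $\ell_0$ with $m<\ell_0\le m^5$ does not divide it. By \eqref{eq:Ulucas} we may replace each product modulo $\ell_0$ by $U_\nu$, where $\nu=\sum n_i\ell_0^i$. This number has the parity of $n_0$, and $\nu<m^{5(T+1)}\le m^{m/10}$. For these $|J|$ numbers $\nu$ the matrix $((U_\nu x^k)(-1))$ is non-singular.

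By \eqref{eq:U}, the polynomial $\Delta(\kappa)=\det(S_k^\kappa(\nu))$ therefore has degree exactly $\sum\nu\le m^{m/10+1}$. Choose an integer $\kappa\in[K^{1/5},2K^{1/5}]$ that is not a root. Then $\log|\Delta(\kappa)|\le K^{1/9}$. By \eqref{eq:primes}, some $\kappa$-admissible prime $\ell$ does not divide $\Delta(\kappa)$. The case $i=0$ of \eqref{eq:lucas} gives $S_k^K(\ell\nu)\equiv S_k^\kappa(\nu)\pmod\ell$. So we can take for $I$ the numbers $\ell\nu\le2K^{4/5+1/9}<K^{0.92}$.
\end{proof}

\section{Formulas for any number of voters}\label{sec:formulas}

\begin{proof}[Proof of Theorem~\ref{thm:poles}]
Let $M_j(n)$ count the situations of the election in which $\cand a$ beats $j$ given opponents. By symmetry among the opponents,
\begin{equation}\label{eq:MS}
M_j=2^{-j}\sum_k\binom jkS_k^K .
\end{equation}

\emph{There are no other poles.} For all electorates this was noted in Section~\ref{sec:systems}. For odd $n$, formula \eqref{eq:MS} writes $N=M_r$ as a combination of the $S_k^K$ with $k\le\rho$, and hence of the $M_j$ with $j\le\rho$. Their vertex denominators lie in $E_\rho\cup\{1\}$. Taking the odd part of a series can only add the negatives of its poles, and the elements of $E_\rho$ are even. In both cases the orders are at most $m!$.

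\emph{Recovering the ties modulo $\ell$.} Take $I$ from Proposition~\ref{prop:rank}. Its determinant has absolute value at most $\exp(K^{0.93})$. Let $\mathcal L$ be the set of $2$-admissible primes that do not divide it. By \eqref{eq:primes},
\begin{equation}\label{eq:many}
\prod_{\ell\in\mathcal L}\ell=\exp\bigl(K^{1-o(1)}\bigr).
\end{equation}
Each $\ell\in\mathcal L$ is at least $K/2$. So it exceeds every $i\in I$, and it does not divide $2rL$.

Let $Y_j(n)$ count the situations of the $2$-fold system with $u\ge0$ and exactly $j$ ties. For $i\in I$, formulas \eqref{eq:lucas} and \eqref{eq:MS} give
\[
N(\ell n+i)\equiv\sum_jY_j(n)M_j(i)=\sum_{k\in J}S_k^K(i)\,W_k(n),\qquad W_k=\sum_j2^{-j}\binom jkY_j .
\]
Here $W_r=2^{-r}Z_r$. By reversal of preferences,
\[
W_{r-1}=2^{-r}(2Y_{r-1}+rY_r)=2^{-r}r\,Z_{r-1}.
\]
We solve the system for $W_\rho$. Writing $F(t)=\sum_{i<\ell}t^iF^{[i]}(t^\ell)$, we find that $Z(t)=\sum Z_\rho(n)t^n$ is congruent modulo $\ell$ to a linear combination of the $F^{[i]}(t)$ with $i\in I$. For odd electorates, note that $\ell n+i$ is odd exactly when $n$ is even, and that $Z_\rho(n)=0$ for odd $n$.

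\emph{Transferring the poles.} Let $\zeta^q=1$ for some $q\in E_\rho$, and let $c(t)$ be the minimal polynomial of $\zeta$. Suppose that $F$ is regular at $\zeta$ or has a pole of order at most $K/2$ there. Put
\[
\Theta(t)=c(t)\,\bigl((1-t^L)/c(t)\bigr)^{m!}.
\]
Then $\Theta^\ell F\in\Z[t]$ for every $\ell\in\mathcal L$. Since $\Theta(t)^\ell\equiv\Theta(t^\ell)$, each $\Theta F^{[i]}$ is a polynomial modulo $\ell$. Hence so is $\Theta Z$.

Write $Z=f/(1-t^L)^{2D}$ as in \eqref{eq:ehrhart}. As $1-t^L$ is squarefree modulo $\ell$, the power $c^{2D-1}$ divides $f$ modulo $\ell$. By Lemma~\ref{lem:ties} there is a $k\le2D-2$ with $\eta=f^{(k)}(\zeta)\ne0$. It follows that $\eta\in\ell\,\Z[\zeta]$ for every $\ell\in\mathcal L$.

On the other hand, $\deg f<2DL$ and $Z_\rho(n)\le(n+1)^{2D}$. So the coefficients of $f$, and all conjugates of $\eta$, have absolute value at most $(DL)^{O(D)}$. By \eqref{eq:hadamard} this is at most $\exp(K^{1/2+o(1)})$. Dividing $\eta$ by the product \eqref{eq:many} gives a non-zero algebraic integer whose conjugates all have absolute value less than $1$. This is impossible.
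\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Part (1) follows from Theorem~\ref{thm:poles} and Lemma~\ref{lem:vertices}. The number of roots of unity of order at most $x$ grows like $x^2$. By (1) and \eqref{eq:hadamard}, $F$ therefore has $(m!)^{1+o(1)}$ distinct poles. Each has order $(m!)^{1-o(1)}$, which gives (2). The minimal period is the least $k$ such that all poles are $k$-th roots of unity, so it equals $\lcm E_\rho$. Its size follows from (1), \eqref{eq:hadamard} and $\log\lcm(1,\dots,x)\sim x$.
\end{proof}

\section{Conclusions}

Symmetry can remove almost all variables from a voting problem, but in the two examples treated here the exact limiting probability still has $(m!)^{1-o(1)}$ or more digits. For Plurality vs Plurality Runoff the number of digits is determined up to a factor $O(m^3)$. For Condorcet's paradox a gap between the exponents $1$ and $3/2$ remains. The exponents for the degree of its generating function and for the logarithm of its period are sharp.

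These bounds concern explicit fractions, rational functions in lowest terms, and quasi-polynomials. They do not restrict numerical approximation or implicit descriptions such as the reduced system itself. Our proofs need $m$ to be large, and we have not made the threshold explicit. We have also not treated the Condorcet efficiency of plurality voting. Lemma~\ref{lem:lucas} applies to its linear system, and the missing step is to show that this efficiency changes when the number of repetitions is reduced.

\end{document}
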